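# Tilted Restart: Estimating Strong Convexity and Knowing When to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted accelerated schemes attain the optimal linear rate without being given the strong convexity parameter $\mu$, but without a lower bound on $\mu$ they cannot tell how accurate their answer is. In this paper we determine the cost of obtaining such a bound from the function itself. We describe a randomized restart technique that, for condition number $\kappa$ and dimension $n\ge\kappa$, stops after $O(\sqrt\kappa\log(n/\epsilon\delta))$ gradient evaluations. On every smooth convex function, strongly convex or not, the probability that it stops with an error above $\epsilon$ is at most $\delta$. We prove that this cost is optimal whenever it is below $n$, including its dependence on $n$ and $\delta$, even for quadratics. We also show that estimating $\mu$ accurately is exponentially harder: for large budgets $N$, the best achievable factor is of order $n/\log N$.

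## 1 Introduction

Nesterov's accelerated schemes [22] are tuned using two numbers, the Lipschitz constant $L$ of the gradient and the strong convexity parameter $\mu$. O'Donoghue and Candès [24] singled out $\mu$ as the difficult one to estimate. They noticed that on a quadratic the period of the ripples in the objective reveals $L/\mu$, and they used the ripples to trigger restarts. Many schemes are now known to achieve the optimal linear rate, or nearly so, without being given $\mu$; see, *e.g.*, [1, 2, 13, 17, 18, 23, 25, 26], and [8] for related work.

These schemes remove $\mu$ from the iteration, but their error bounds still contain it. Those that maintain a guess of $\mu$ revise it when the iterates contradict it, so the guess need not be a lower bound. They typically stop on a small gradient or a small decrease. Neither rules out a long, nearly flat valley that the iterates have not found. The restart signal is no substitute, since there are strongly convex functions on which it never appears [4]. The user is left with a point that was reached at the optimal rate, and no way to tell whether it is any good.

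In this paper we show that restarts can supply the missing information. We restart repeatedly from the candidate point, each time adding to the objective a small linear term computed from the previous run. A single random vector is enough to expose a valley in any direction. This gives a lower bound on the local strong convexity parameter and a stopping rule, with no prior bound on $\mu$, the optimal value, or the distance to a minimizer. We prove a matching lower bound on the cost, and we determine how accurate the estimate can be.

**Smooth convex minimization.** Let $f:\mathbf R^n\to\mathbf R$ be convex with $L$-Lipschitz gradient, and let $f^\star=\inf f\ge-\infty$. Norms are Euclidean. As in [24], we call $f$ strongly convex with parameter $\mu$ if $f(x)\ge f^\star+(\mu/2)\|x-x^\star\|^2$ for all $x$, and we write $\kappa=L/\mu$. The usual two-point definition implies this one.

No finite computation can bound this global parameter from below. Infimal convolution with $G\|\cdot\|$ preserves smoothness, changes nothing where $\|\nabla f\|<G$, and destroys strong convexity. We therefore work at a given level $\epsilon>0$ and define

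$$
S_\epsilon=\{x: f(x)\le f^\star+\epsilon\},\qquad D_\epsilon=\operatorname{diam}S_\epsilon,\qquad \mu_\epsilon=\frac{8\epsilon}{D_\epsilon^2},\qquad \kappa_\epsilon=\frac L{\mu_\epsilon},
$$

with $D_\epsilon=\infty$ if $f^\star=-\infty$. For a positive definite quadratic, $\mu_\epsilon$ is the smallest eigenvalue of the Hessian. In general $\kappa_\epsilon\ge1$, and the best global parameter satisfies $\mu\le\inf_\epsilon\mu_\epsilon\le4\mu$. We have $\mu_\epsilon>0$ exactly when the set of minimizers is nonempty and bounded.

## 2 Accelerated methods

We use the following form of Nesterov's scheme [5], applied to a convex function $\phi$ with $L$-Lipschitz gradient.

> **Algorithm 1** Accelerated scheme
>
> **Require:** $x^0\in\mathbf R^n$, $y^0=x^0$, $\theta_0=1$
>
> **for** $j=0,1,\ldots,k-1$
> 1. $x^{j+1}=y^j-(1/L)\nabla\phi(y^j)$
> 2. $\theta_{j+1}=\big(1+\sqrt{1+4\theta_j^2}\big)/2$
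> 3. $y^{j+1}=x^{j+1}+\big((\theta_j-1)/\theta_{j+1}\big)(x^{j+1}-x^j)$

Put $z^0=x^0$ and $A_0=0$, and for $k\ge1$ put

$$
z^k=x^{k-1}+\theta_{k-1}(x^k-x^{k-1}),\qquad A_k=\theta_{k-1}^2/L,\qquad d^k=(z^k-x^0)/A_k .
$$

Then $k^2/(4L)\le A_k\le k^2/L$. The standard convergence estimate holds for every comparison point $u$, optimal or not:

$$
A_k\big(\phi(x^k)-\phi(u)\big)+\tfrac12\|z^k-u\|^2\le\tfrac12\|x^0-u\|^2. \tag{1}
$$

To see this, start from the one-step inequality [5, Lemma 2.3]

$$
\phi(x^{j+1})\le\phi(w)+\tfrac L2\big(\|w-y^j\|^2-\|w-x^{j+1}\|^2\big)
$$

and take $w=(1-1/\theta_j)x^j+u/\theta_j$. Then $w-y^j=(u-z^j)/\theta_j$ and $w-x^{j+1}=(u-z^{j+1})/\theta_j$. Multiplying by $A_{j+1}$, and using convexity and $A_{j+1}(1-1/\theta_j)=A_j$, shows that the left side of (1) is nonincreasing in $k$.

Expanding the squares in (1) gives an affine lower bound on $\phi$,

$$
\phi(u)\ge\phi(x^k)+\tfrac12A_k\|d^k\|^2-(d^k)^T(u-x^0). \tag{2}
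$$

### 2.1 Unknown strong convexity

A *method* is given $L$, $x^0$, $\epsilon$ and $\delta\in(0,1/10]$. It may be randomized, and it makes *calls* that return $f$ and $\nabla f$ at points of its choice. If it halts, it makes one or both of the following claims.

- **Estimate:** $\mu_\epsilon\ge\hat\mu$, for a number $\hat\mu>0$ that it returns.
- **Accuracy:** $f(\hat x)-f^\star\le\epsilon$, for a point $\hat x$ that it returns.

The method is *reliable* if, for every convex $f$ with $L$-Lipschitz gradient, it halts with a false claim with probability at most $\delta$. Below, $\Delta\ge\epsilon$ is an upper bound on $f(x^0)-f^\star$, and $c,C$ are positive absolute constants.

Our first result adds a reliable stopping rule to an arbitrary *base method*, such as either adaptive scheme of [24].

**Theorem 1.** *For any base method, Algorithm 3 is reliable for both claims. If the base method evaluates $f$ at a point of $S_{\epsilon/4}$ within $N_0$ calls, then Algorithm 3 halts after*

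$$
O\Big(N_0+\sqrt{\kappa_\epsilon}\,\log\frac{n\kappa_\epsilon}{\delta}\Big) \tag{3}
$$

*calls. For a suitable base method, which uses only $L$ and $\epsilon$, it halts on every strongly convex function after $O\big(\sqrt\kappa\log(n\kappa\Delta/\epsilon\delta)\big)$ calls.*

**Theorem 2.** *Let $\kappa\ge C$ and $n\ge C\sqrt\kappa$. Suppose a reliable method halts within $N$ calls, with probability at least $1/2$, on every quadratic with Hessian spectrum in $[L/\kappa,L]$ and $f(x^0)-f^\star\le\Delta$. If it makes the accuracy claim, then*

$$
N\ge c\min\Big\{n,\ \sqrt\kappa\,\log\Big(\frac n{\sqrt\kappa}\cdot\frac1\delta\cdot\frac\Delta\epsilon\Big)\Big\}.
$$

*If it makes the estimate claim, the same holds without the factor $\Delta/\epsilon$. Reliability is needed only on positive definite quadratics.*

**Theorem 3.** *(a) For each $\alpha\ge C$ there is a reliable method that, started in $S_{\epsilon/4}$, returns $\hat\mu\ge\mu_\epsilon/\alpha$ after*

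$$
O\big(e^{Cn/\alpha}\sqrt{\kappa_\epsilon}\,\log\alpha\,\log(1/\delta)\big)
$$

*calls.*

*(b) Let $\alpha\ge1$ and $0<\mu\le L/2$. Suppose a reliable method, run on $(\mu/2)\|x\|^2$, returns $\hat\mu\ge\mu/\alpha$ within $N$ calls with probability at least $1/2$. Then $N\ge e^{n/(4\alpha)}/5$.*

**Interpretation.** For $n\ge\kappa\ge C^2$, Theorems 1 and 2 show that minimizing with unknown $\mu$, and knowing that one has succeeded, takes

$$
\Theta\Big(\sqrt\kappa\,\log\frac\Delta\epsilon+\sqrt\kappa\,\log\frac n\delta\Big)
$$

calls, whenever this is less than $n$. The first term is the classical cost when $\mu$ is known [21]. The second is the whole price of not knowing it. In particular no reliable method has a dimension-free cost, and a deterministic one needs $\Omega(n)$ calls.

For estimation, fix $\delta=1/10$ and start near the optimum. With fewer than $c\sqrt\kappa\log n$ calls, no positive lower bound on $\mu_\epsilon$ can be guaranteed. A constant multiple of that budget gives $\mu_\epsilon$ within a factor $O(n)$. Further calls help very little: for $C\kappa\log^2n\le N\le e^{n}$, the best factor is $\Theta(n/\log N)$.

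**Earlier work.** For matrices, random vectors have long been used to bound extreme eigenvalues and errors [11, 15, 16]. Our test is a nonlinear counterpart of these methods, whose analysis relies on linearity. The accuracy certificates of [20] also combine affine lower bounds, but they require a known bounded domain. The geometric reduction of the residual in our test resembles that in von Neumann's algorithm [12].

Brieden et al. [7] showed that the diameter of a convex body, given with an enclosing ball, can be approximated in polynomial time within a factor of order $\sqrt{n/\log n}$, and no better. Theorem 3 uses their two geometric ideas, random widths and a hidden spike. What we add there is the accelerated cost, the absence of an enclosing ball, and a smooth example.

Matrix-vector lower bounds with a factor $\log n$ are known for leading eigenvectors [27] and Gaussian sampling [9], when $n$ is a large power of the inverse gap or the condition number. Braverman et al. [6] reached $n\approx\sqrt\kappa$, without the logarithm, using the Wishart elimination that we also use. The new ingredient in Theorem 2 is an explicit likelihood ratio, which covers the whole range of $n$ and gives the dependence on $\delta$.

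## 3 Restarting

### 3.1 Tilted restart

The following test examines a candidate point $x$. Every run starts from $x$ with no momentum. The only thing passed from one run to the next is a linear term, which we call the *tilt*.

> **Algorithm 2** Tilted restart
>
> **Require:** $x\in\mathbf R^n$, run length $k$, $\tau\in(0,1)$, unit vectors $\omega_1,\ldots,\omega_K$
>
> Set $\sigma=2\sqrt{\epsilon/A_k}$ and $T=\lceil\log_2(8/\tau)\rceil$.
>
> **for** each of the $2K$ vectors $p_0=\pm\sigma\omega_i$, and **for** $t=0,\ldots,T-1$
> 1. run Algorithm 1 for $k$ steps from $x$ on $\phi(u)=f(u)-p_t^Tu$
> 2. if $\phi(x)-\phi(x^k)>\epsilon/2$, return *fail*
> 3. set $p_{t+1}=2d^k$
>
> Return *pass*, with $\hat x=x$ and $\hat\mu=\tau^2/(2A_k)$.

The test makes at most $2KT(k+1)$ calls.

Here is the idea. Along a direction in which $f$ is constant, $d^k$ and $p_t$ have the same component, so that component of the tilt doubles at each restart. A random vector has a component of relative size about $1/\sqrt n$ in any fixed direction. After $O(\log n)$ restarts the tilt is large enough to pull the iterates down the valley, and the test fails.

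### 3.2 Adaptive stopping

The right run length is of order $\sqrt{\kappa_\epsilon}$, which is unknown. We find it by doubling, and divide the work evenly between optimizing and testing.

> **Algorithm 3** Adaptive stopping
>
> **Require:** a base method
>
> **for** $j=1,2,\ldots$
> 1. advance the base method to a total of $2^j$ calls, and let $x$ be the best point it has evaluated
> 2. set $\tau=2^{-j}\delta/\sqrt n$, $T=\lceil\log_2(8/\tau)\rceil$ and $k=\lfloor2^j/T\rfloor$
> 3. if $k\ge1$, run Algorithm 2 with one fresh, uniformly random unit vector
> 4. if the test passes, halt and return $\hat x$ and $\hat\mu$

## 4 Analysis

We first analyze the test and prove Theorems 1 and 3. Theorem 2 occupies §4.4 to §4.7. We have not tried to optimize constants.

### 4.1 Properties of the test

**Lemma 1.** *There is a unit vector $v$, depending only on $f$, $x$ and $\epsilon$, with the following property. If $\max_i|\omega_i^Tv|\ge\tau$ and Algorithm 2 passes, for any $k$, then both claims are true, and every minimizer lies within $\sqrt{2\epsilon/\hat\mu}$ of $x$.*

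*Proof.* Consider a run that does not fail. Taking $u=x$ in (2) gives $A_k\|d^k\|^2\le\epsilon$. Using (2) again for general $u$, we obtain

$$
\|p_{t+1}\|\le\sigma,\qquad f(u)-f(x)+\epsilon/2\ge(p_t-p_{t+1}/2)^T(u-x). \tag{4}
$$

Multiply the second inequality by $2^{-t}$ and sum over $t<T$. The slopes telescope to $p_0-2^{-T}p_T$, and the weights sum to a number $W\in[1,2]$. Since $2^{-T}\le\tau/8$ and all $2K$ choices of $p_0$ pass,

$$
W\big(f(u)-f(x)+\epsilon/2\big)\ge\sigma\Big(\max_i|\omega_i^T(u-x)|-\frac\tau8\|u-x\|\Big)\quad\text{for all }u. \tag{5}
$$

Let $\Omega=\{u:f(u)\le f(x)+\epsilon\}$ and $R=\sup_{u\in\Omega}\|u-x\|$. If $R$ is finite, let $v$ point from $x$ to a farthest point of $\Omega$. Otherwise let $v$ be a recession direction of this closed convex set. In both cases $x+rv\in\Omega$ for $0\le r<R$. At these points (5) gives $3\epsilon\ge(7/8)\sigma\tau r$, so

$$
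R\le\frac{24\epsilon}{7\sigma\tau}\le\frac{4\epsilon}{\sigma\tau}=\sqrt{2\epsilon/\hat\mu}.
$$

Thus $\Omega$ is compact, and minimizers exist and lie in it. As $S_\epsilon\subseteq\Omega$, we have $D_\epsilon\le2R$, which gives $\mu_\epsilon\ge\hat\mu$. Finally, at a minimizer the right side of (5) is at least $-\sigma\tau R/8\ge-3\epsilon/7$. Hence $f(x)-f^\star\le\epsilon/2+3\epsilon/7<\epsilon$. ∎

**Lemma 2.** *If $x\in S_{\epsilon/4}$ and $k\ge46\sqrt{\kappa_\epsilon}$, then Algorithm 2 passes for every choice of $\tau$ and the $\omega_i$.*

*Proof.* We have $\sigma^2D_\epsilon^2=32\epsilon^2/(A_k\mu_\epsilon)\le128\epsilon^2\kappa_\epsilon/k^2$, so $\sigma D_\epsilon\le\epsilon/4$. Let $\|p\|\le\sigma$ and $\phi(u)=f(u)-p^Tu$. For $u\in S_\epsilon$,

$$
\phi(x)-\phi(u)\le\epsilon/4+\sigma D_\epsilon\le\epsilon/2. \tag{6}
$$

For $u\notin S_\epsilon$, the segment from $x$ to $u$ reaches the level $f^\star+\epsilon$ within distance $D_\epsilon$ of $x$. By convexity,

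$$
f(u)-f(x)\ge\frac{3\epsilon}{4D_\epsilon}\|u-x\|\ge\sigma\|u-x\|,
$$

so $\phi(u)\ge\phi(x)$. A run with $\|p_t\|\le\sigma$ therefore cannot fail, and by (4) the next tilt also has norm at most $\sigma$. ∎

### 4.2 Convergence with adaptive stopping

We now prove Theorem 1. For a uniformly random unit vector $\omega$ and a fixed unit vector $v$,

$$
\mathbf P(|\omega^Tv|<\tau)\le\tau\sqrt n.
$$

For $n\ge3$ this holds because the density of $\omega^Tv$ is at most $\sqrt{n/2\pi}$, and for $n\le2$ it is immediate. By Lemma 1, stage $j$ makes a false claim with probability at most $2^{-j}\delta$. Summing over $j$ proves reliability.

Stage $j$ makes $O(2^j)$ calls, and its value of $T$ is at most $j+4+\log_2(\sqrt n/\delta)$. By Lemma 2 it halts if $2^j\ge N_0$ and $2^j\ge47\sqrt{\kappa_\epsilon}\,T$. The second condition holds once $2^j\ge C\sqrt{\kappa_\epsilon}\log(n\kappa_\epsilon/\delta)$. This proves (3).

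For the last statement we use a doubling restart scheme of the kind in [1, 2]. Restart Algorithm 1 on $f$ every $k$ steps from its last iterate, beginning with $k=1$. By (1), no run increases $f$. Double $k$ after a run whose decrease is at most $\epsilon/2$, or exceeds half the decrease of the preceding run with the same $k$. Each value of $k$ is then used at most $\log_2(\Delta/\epsilon)+3$ times.

Once $k\ge4\sqrt\kappa$, inequality (1) with $u=x^\star$ shows that each run divides the error by at least four. The error after a run is then at most a third of that run's decrease. So the second trigger cannot fire, and when the first fires the error is at most $\epsilon/6$. Hence $N_0=O(\sqrt\kappa\log(2\Delta/\epsilon))$. Since $\kappa_\epsilon\le\kappa$, the theorem follows. ∎

### 4.3 Accuracy of the estimate

**Proof of Theorem 3(a).** Take $\tau^2=2\cdot10^4/\alpha$, which is at most $1/4$ when $C$ is large. Write $\omega=\gamma/\|\gamma\|$ with $\gamma$ standard normal, and take $v$ as the first coordinate axis. Then $|\omega^Tv|\ge\tau$ whenever $\sum_{i\ge2}\gamma_i^2\le2n$ and $\gamma_1^2\ge3n\tau^2$. These two events are independent, so

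$$
P:=\mathbf P(|\omega^Tv|\ge\tau)\ge ce^{-3n\tau^2}.
$$

Draw $K=\lceil\log(1/\delta)/P\rceil$ independent unit vectors. Run Algorithm 2 at $x^0$ with these same vectors for $k=1,2,4,\ldots$ until it passes. The vector $v$ in Lemma 1 does not depend on $k$, so a false claim has probability at most $(1-P)^K\le\delta$.

If $x^0\in S_{\epsilon/4}$, Lemma 2 shows that we halt with $k\le92\sqrt{\kappa_\epsilon}$. The number of calls is $O(KT\sqrt{\kappa_\epsilon})$, and $\hat\mu\ge\tau^2L/(2k^2)\ge\mu_\epsilon/\alpha$. ∎

**Proof of Theorem 3(b).** Rescale so that $\mu=1/2$ and $L\ge1$. For a unit vector $v$, let $f_v$ be the convex conjugate of

$$
h_v(g)=\tfrac12\|g\|^2+\tfrac12\max\{\|g\|^2,\ 2\alpha(v^Tg)^2\}.
$$

Since $h_v-\frac12\|\cdot\|^2$ is convex, $f_v$ has a $1$-Lipschitz gradient. Moreover

$$
\tfrac12(1+2\alpha)(v^Tg)^2\le h_v(g)\le\tfrac12(1+2\alpha)\|g\|^2 .
$$

Hence $f_v(x)\ge\|x\|^2/(2+4\alpha)$, with equality on the line spanned by $v$. So $f_v$ has $\mu_\epsilon=1/(1+2\alpha)<\mu/\alpha$ at every level.

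If $2\alpha(v^Tx)^2<\|x\|^2$, then $h_v(g)=\|g\|^2$ near $g=x/2$, and therefore $f_v(x)=\|x\|^2/4$ and $\nabla f_v(x)=x/2$. The same formulas hold at $x=0$.

Now choose $v$ uniformly at random and run the method on $\|x\|^2/4$. The cap bound $\mathbf P(v_1\ge t)\le e^{-nt^2/2}$ [3, Lemma 2.2] shows that its first $N$ answers are also those of $f_v$, except with probability $2Ne^{-n/(4\alpha)}$. Any estimate $\hat\mu\ge\mu/\alpha$ is false for $f_v$. Reliability gives $1/10\ge1/2-2Ne^{-n/(4\alpha)}$. ∎

### 4.4 Minimizing a random quadratic

We turn to Theorem 2. Set

$$
\ell=\lceil33n/\sqrt\kappa\rceil,\qquad m=n+\ell,\qquad\beta=\ell/n .
$$

Taking $C$ large ensures that $\ell\le n$ and that $\ell$ exceeds any given absolute constant. We write $o(1)$ for quantities that tend to zero as $\ell\to\infty$, uniformly in all other parameters and in the method. After translating and rescaling the variable, $x^0=0$ and $L=9m$.

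Let $X\in\mathbf R^{n\times m}$ have independent standard normal entries, so that $H=XX^T$ is Wishart with $m$ degrees of freedom. Fix $b$ with $\|b\|^2=\ell\Delta$, and let

$$
f(x)=\tfrac12x^THx-b^Tx .
$$

We use three standard facts.

- $\mathbf P(\|X\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ for $t\geq 0$ [10, Theorem II.13]. In particular $\mathbf P(\|H\|>L)\le e^{-m/2}$.
- $\mathbf P\big(\sigma_{\min}(X)\le(\ell+1)/(et\sqrt m)\big)\le t^{-(\ell+1)}$ for $t\ge1$ and $\ell\ge4$ [14, Proposition 10.4].
- For fixed $r\ne0$, the ratio $\|r\|^2/(r^TH^{-1}r)$ is chi-squared with $m-n+1$ degrees of freedom [19, Theorem 3.2.12].

With $t=2$ in the second fact, these show that with probability $1-o(1)$ the spectrum of $H$ lies in $[L/\kappa,L]$ and $f(0)-f^\star=\frac12b^TH^{-1}b\le\Delta$. So the method halts within $N$ calls with probability at least $1/2-o(1)$.

From here on put

$$
k=N+1,\qquad\lambda=k\beta .
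$$

We may assume $k\le n/4$, since otherwise the theorem holds. Each call can be answered from one product with $H$. By Gram–Schmidt and padding, we may suppose that the method computes exactly $k$ products $Hq_1,\ldots,Hq_k$, with adaptively chosen orthonormal $q_i$ whose span contains any point returned within $N$ calls. Let $V_i=\{q_1,\ldots,q_i\}^\perp$, and let $P_i$ be the orthogonal projection onto $V_i$.

As in [6], eliminate the queried directions one at a time:

$$
H_0=H,\qquad \chi_i^2=q_i^TH_{i-1}q_i,\qquad g_i=H_{i-1}q_i/\chi_i,\qquad H_i=H_{i-1}-g_ig_i^T .
$$

Let $\mathcal F_i$ be generated by the method's coins and $g_1,\ldots,g_i$. It determines the first $i$ products, and hence $q_{i+1}$. Given $\mathcal F_{i-1}$, we have

$$
g_i=\chi_iq_i+\gamma_i, \tag{7}
$$

where $\chi_i^2$ is chi-squared with $m-i+1$ degrees of freedom, $\gamma_i$ is standard normal in $V_i$, and $H_i$ is Wishart on $V_i$ with $m-i$ degrees of freedom. These three are conditionally independent.

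This follows by induction. Write $H_{i-1}=YY^T$ with $Y$ standard normal, and multiply $Y$ on the right by an orthogonal matrix, depending only on $q_i^TY$, that turns this row into $(\chi_i,0,\ldots,0)$. The other rows remain independent and standard normal, and the first column becomes $g_i$.

### 4.5 Observable quantities

We compare $H$ with a matrix that has a hidden, nearly flat direction. By (7), the linear map

$$
z\mapsto(g_1^Tz,\ldots,g_k^Tz,P_kz)
$$

is triangular with determinant $\prod_i\chi_i$. Likewise, for each $w\in V_i$ there is a unique vector $E_iw$ orthogonal to $g_1,\ldots,g_i$ with $P_iE_iw=w$. The vectors $E_iw$ are the flat directions that the first $i$ products have not excluded.

Let $a_\nu=\sqrt2\,\Gamma(\frac{\nu+1}2)/\Gamma(\frac\nu2)$ be the mean of a chi variable with $\nu$ degrees of freedom, so $\sqrt{\nu-1}\le a_\nu\le\sqrt\nu$. Define

$$
Z=\mathbf E_\omega\|E_k\omega\|^\ell\ \ge1,\qquad\Xi=\prod_{i=1}^k\frac{\chi_i}{a_{n-i}},
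$$

where $\mathbf E_\omega$ averages over the unit sphere of $V_k$.

**Lemma 3.** *There is an event $\mathcal E\in\mathcal F_k$ with $\mathbf P(\mathcal E)\ge0.45$ and $\mathbf E[1_{\mathcal E}Z/\Xi]\le\delta+e^{-m/2}$.*

*Proof.* Let $\mathcal E$ be the event that the method halts within $N$ calls and returns $\hat\mu\ge\eta$ (for the estimate claim) or $\|\hat x\|\le1/\eta$ (for the accuracy claim). Fix $\eta>0$ small enough that $\mathbf P(\mathcal E)\ge0.45$.

Define an alternative law $\mathbf P_\rho$ by drawing $z\sim\mathcal N(0,\rho^2I)$ and giving the columns of $X$ covariance $\Sigma=(I+zz^T)^{-1}$. Except with probability $e^{-m/2}$ we then have $H\preceq L\Sigma$. In that case the gradient of $f$ is $L$-Lipschitz, and

$$
\mu_\epsilon\le\frac L{1+\|z\|^2},\qquad f^\star\le-\frac{(b^Tz)^2}{2L}.
$$

As $\rho\to\infty$ these bounds tend in probability to $0$ and $-\infty$. On $\mathcal E$, however, $\hat\mu\ge\eta$ or $f(\hat x)\ge-\|b\|/\eta$, so the claim becomes false. Reliability gives

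$$
\limsup_{\rho\to\infty}\mathbf P_\rho(\mathcal E)\le\delta+e^{-m/2}. \tag{8}
$$

For fixed $z$, the density of the alternative with respect to the original law is $(1+\|z\|^2)^{m/2}e^{-z^THz/2}$. Since $H=\sum_ig_ig_i^T+H_k$ and $H_k$ is conditionally Wishart, the conditional expectation of this density given $\mathcal F_k$ is

$$
\Lambda(z)=(1+\|z\|^2)^{m/2}\,(1+\|P_kz\|^2)^{-(m-k)/2}\exp\Big(-\frac12\sum_{i=1}^k(g_i^Tz)^2\Big).
$$

Thus

$$
\mathbf P_\rho(\mathcal E)=\mathbf E\Big[1_{\mathcal E}\int(2\pi\rho^2)^{-n/2}e^{-\|z\|^2/2\rho^2}\Lambda(z)\,dz\Big].
$$

Change variables to $y_i=g_i^Tz$ and $w=P_kz/\rho$, so that $dz=\rho^{n-k}\,dy\,dw/\prod_i\chi_i$. For fixed $y$ and $w\ne0$ we have $z/\rho\to E_kw$. The powers of $\rho$ cancel, and the integrand tends to

$$
\frac{(2\pi)^{-n/2}}{\prod_i\chi_i}\;e^{-\|y\|^2/2}\,e^{-\|E_kw\|^2/2}\,\frac{\|E_kw\|^m}{\|w\|^{m-k}} .
$$

Integrating over $y$, and then over $w$ in polar coordinates, gives

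$$
\frac{2^{k/2}\,\Gamma(n/2)}{\Gamma((n-k)/2)\prod_i\chi_i}\;\mathbf E_\omega\|E_k\omega\|^{m-n}=\frac Z\Xi .
$$

Fatou's lemma and (8) complete the proof. ∎

By Cauchy–Schwarz, Lemma 3 implies that for every constant $Z_0>0$,

$$
\delta+e^{-m/2}\ \ge\ Z_0\,\frac{\mathbf P(\mathcal E,\ Z\ge Z_0)^2}{\mathbf E\,\Xi}. \tag{9}
$$

The $\chi_i$ are independent, and their laws do not depend on the method. For $i\le k$,

$$
\frac{m-i+1}{n-i-1}=(1+\beta)\Big(1+\frac{i\ell+n+m}{(n-i-1)m}\Big)\le(1+\beta)\Big(1+\frac{2(\lambda+2)}n\Big).
$$

Consequently

$$
\mathbf E\,\Xi\le(1+\beta)^{k/2}e^{k(\lambda+2)/n}\le2e^\lambda. \tag{10}
$$

### 4.6 The likelihood as a dynamical system

The bound $Z\ge1$ will give the term $\log(1/\delta)$. To obtain the dependence on $n$, we show that for a while $Z$ keeps pace with $\Xi$, however the queries are chosen.

**Lemma 4.** *If $\lambda\le\frac18\log\ell$, then $Z\ge(1-o(1))(1+\beta)^{k/2}$ with probability $1-o(1)$.*

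*Proof.* Define symmetric operators $M_i$ on $V_i$, and scalars $U_i$, by

$$
w^TM_iw=(1+\beta)\|w\|^2-\beta\|E_iw\|^2,\qquad U_i=(1+\beta)^i\det M_i .
$$

Then $M_i\preceq I$, $M_0=I$ and $U_0=1$. We show that $U_i$ stays close to one, and then compare $Z$ with $(\det M_k)^{-1/2}$.

**The recurrence.** Suppose $M_{i-1}\succ0$. In the splitting $V_{i-1}=\mathbf Rq_i\oplus V_i$, write

$$
M_{i-1}=\begin{pmatrix}a&u^T\\u&B\end{pmatrix},\qquad s=a-u^TB^{-1}u,\qquad h=\gamma_i/\chi_i .
$$

For $w\in V_i$, equation (7) gives $E_iw=E_{i-1}Jw$, where $Jw=w-(h^Tw)q_i$. Therefore

$$
M_i=J^TM_{i-1}J-(1+\beta)hh^T=B-hu^T-uh^T+(a-1-\beta)hh^T .
$$

The first expression shows that $M_i$ has at most one nonpositive eigenvalue, so $M_i\succ0$ whenever $\det M_i>0$. The second, with the determinant formula for a rank-two update, gives

$$
\det M_i=\det B\,\big[(1-h^TB^{-1}u)^2+(s-1-\beta)\,h^TB^{-1}h\big].
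$$

Put $\psi=h^TB^{-1}u$ and $\xi=(1+\beta)h^TB^{-1}h-1$. Since $\det M_{i-1}=s\det B$, we obtain

$$
U_i=U_{i-1}(1+e_i),\qquad e_i=\xi+\frac{1+\beta}s\,(\psi^2-2\psi-\xi). \tag{11}
$$

**The increments.** Let $G=2\ell^{1/8}$, and let $\iota$ be the first index with $|U_\iota-1|>\ell^{-1/8}$. For $i\le\min(\iota,k)$ we have $0\prec M_{i-1}\preceq I$ and $\det M_{i-1}\ge e^{-\lambda}/2\ge1/G$.

Both $s$ and $\det B$ are at most one, so both are at least $1/G$. The eigenvalues of $B^{-1}$ are at least one and have product at most $G$. Together with $u^TB^{-1}u\le a\le1$, this gives

$$
\operatorname{tr}(B^{-1}-I)\le G,\qquad\|B^{-1}u\|^2\le G .
$$

Now take expectations given $\mathcal F_{i-1}$, using (7). By symmetry $\mathbf E\psi=0$. Also $\mathbf E\psi^2=O(G/n)$ and $\mathbf E\psi^4=O(G^2/n^2)$. Next,

$$
\xi=\Big((1+\beta)\frac{\|\gamma_i\|^2}{\chi_i^2}-1\Big)+(1+\beta)\frac{\gamma_i^T(B^{-1}-I)\gamma_i}{\chi_i^2}.
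$$

The first term has variance $O(1/n)$ and mean

$$
\frac{n-i\ell}{n(m-i-1)}=O\Big(\frac{1+\lambda}n\Big).
$$

The second has mean $O(G/n)$ and second moment $O(G^2/n^2)$. Since $1+\lambda\le G$ and $G^2\le n$, substituting in (11) gives

$$
|\mathbf E\,e_i|=O(G^2/n),\qquad\mathbf E\,e_i^2=O(G^3/n).
$$

Split the stopped process into its drift and a martingale. Using $U_{i-1}\le2$ and $k/n=\lambda/\ell\le G/\ell$, we get

$$
\mathbf E\,|U_{\min(\iota,k)}-1|=O\Big(\frac{kG^2}n+\sqrt{\frac{kG^3}n}\Big)=O(\ell^{-1/4}).
$$

By Markov's inequality, $\mathbf P(\iota\le k)=O(\ell^{-1/8})$. So with probability $1-o(1)$,

$$
M_k\succ0,\qquad\det M_k=(1+o(1))(1+\beta)^{-k},\qquad\operatorname{tr}(M_k^{-1}-I)\le G. \tag{12}
$$

**The spherical average.** Fix an outcome satisfying (12). For a unit vector $\omega\in V_k$ put $t=\|E_k\omega\|^2-1\ge0$, so that $\omega^TM_k\omega=1-\beta t$. Let $\zeta\sim\mathcal N(0,M_k^{-1})$ in $V_k$. The direction $\omega=\zeta/\|\zeta\|$ has density $(\det M_k)^{1/2}(\omega^TM_k\omega)^{-(n-k)/2}$ with respect to the uniform law. Hence

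$$
Z=(\det M_k)^{-1/2}\;\mathbf E_\zeta\big[(1+t)^{\ell/2}(1-\beta t)^{(n-k)/2}\big].
$$

Here $\beta t=\zeta^T(I-M_k)\zeta/\|\zeta\|^2$. The numerator is nonnegative with mean at most $G$, so it is at most $2\ell^{1/4}$ with probability $1-o(1)$. The denominator is at least $\zeta^TM_k\zeta$, which is chi-squared with $n-k$ degrees of freedom and exceeds $n/2$ with probability $1-o(1)$.

On these events $t\le4\ell^{-3/4}$. Since $n\beta=\ell$ and $\beta\le1$, the logarithm of the bracket is then at least

$$
\frac\ell2\Big(t-\frac{t^2}2\Big)-\frac n2\big(\beta t+\beta^2t^2\big)\ge-\ell t^2=-o(1).
$$

The bracket is always nonnegative, so its mean is at least $1-o(1)$. With (12), this proves the lemma. ∎

### 4.7 The cost of stopping

We finish the proof of Theorem 2 by bounding $\lambda$ from below in three ways.

**Confidence.** Take $Z_0=1$ in (9). By (10), $\delta+e^{-m/2}\ge e^{-\lambda}/10$. As $\lambda\le\ell/4\le m/8$, we have $e^{-m/2}\le e^{-\lambda}/20$ for large $\ell$. Hence

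$$
\lambda\ge\log\frac1{20\delta}. \tag{13}
$$

**Dimension.** Suppose $\lambda\le\frac18\log\ell$. Then $k(\lambda+2)/n=\lambda(\lambda+2)/\ell=o(1)$. Lemma 4, (9) and (10) give $\delta\ge0.45^2-o(1)$, which contradicts $\delta\le1/10$. Hence

$$
8\lambda\ge\log\ell. \tag{14}
$$

**Accuracy.** Suppose the method makes the accuracy claim. Define $r_0=b$ and $r_i=r_{i-1}-(q_i^Tr_{i-1})g_i/\chi_i\in V_i$. Then $b=\sum_ic_ig_i+r_k$ for some scalars $c_i$, and

$$
f(x)=\sum_{i=1}^k\big(\tfrac12(g_i^Tx)^2-c_ig_i^Tx\big)+\tfrac12x^TH_kx-r_k^Tx .
$$

The quantities $g_i^Tx$ and $P_kx$ form a coordinate system, and $P_k\hat x=0$. The error of $\hat x$ is therefore at least $Q=\frac12r_k^TH_k^{-1}r_k$, with the inverse taken on $V_k$.

For $\gamma$ standard normal in $\mathbf R^p$ with $p>4$, integrating the Laplace transform of $\|u+\gamma\|^2$ gives

$$
\mathbf E\|u+\gamma\|^{-2}=\frac12\int_0^1(1-y)^{p/2-2}e^{-\|u\|^2y/2}\,dy\le\frac1{\|u\|^2+p-4}.
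$$

Write $r_{i-1}=aq_i+u$ with $u\in V_i$, so that $r_i=u-a\gamma_i/\chi_i$. Apply the last bound given $\chi_i$. The result is concave in $\chi_i^2$, so Jensen's inequality gives

$$
\mathbf E\big[\|r_i\|^{-2}\mid\mathcal F_{i-1}\big]\le\Big(\|u\|^2+a^2\,\frac{n-i-4}{m-i+1}\Big)^{-1}\le(1+2\beta)\|r_{i-1}\|^{-2}.
$$

Thus $\mathbf E\|r_k\|^{-2}\le e^{2\lambda}/(\ell\Delta)$. Given $\mathcal F_k$, the ratio $\|r_k\|^2/(2Q)$ is chi-squared with $\ell+1$ degrees of freedom. So $\mathbf E[1/Q]\le3e^{2\lambda}/\Delta$, and $\mathbf P(Q\le\epsilon)\le3\epsilon e^{2\lambda}/\Delta$.

On the other hand, the method halts within $N$ calls with a true claim with probability at least $1/2-1/10-o(1)\ge0.3$. Hence

$$
2\lambda\ge\log\frac\Delta{10\epsilon}. \tag{15}
$$

Adding (13), (14) and (15) gives $11\lambda\ge\log\big(\ell\Delta/(200\,\delta\epsilon)\big)$. For the estimate claim, (13) and (14) alone give $9\lambda\ge\log\big(\ell/(20\delta)\big)$. Since $33n/\sqrt\kappa\le\ell\le34n/\sqrt\kappa$ and $N+1=\lambda n/\ell$, Theorem 2 follows when $C$ is large enough. ∎

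### 4.8 Extension to non-smooth minimization

Lemmas 1 and 2 use the accelerated scheme only through (1) and the size of $A_k$.

**Composite problems.** Suppose the objective is the sum of a smooth convex function and a closed proper convex function with an available proximal map. The one-step inequality of §2 holds for proximal gradient steps [5, Lemma 2.3], so (1) holds for FISTA. The objective is continuous along segments in its domain, so the proofs of both lemmas are unchanged. For a starting point in the domain, Theorem 1 holds with the condition numbers replaced by their maximum with one.

**Lipschitz problems.** Suppose $f$ is convex and $G$-Lipschitz. Replace Algorithm 1 by $k\ge64$ subgradient steps of size $t=\epsilon/(16G^2)$. Set $A_k=kt$, and let $z^k$ be the last iterate and $x^k$ the best one. Then $\sigma=8G/\sqrt k\le G$, so each tilted function is $2G$-Lipschitz.

Summing the usual subgradient inequality gives (1) with an extra term $A_k\epsilon/8$ on the right. Lowering the failure threshold from $\epsilon/2$ to $3\epsilon/8$ restores (4). By (6), the test passes at points of $S_{\epsilon/4}$ once $k\ge(64GD_\epsilon/\epsilon)^2$. So reliability and (3) hold with $(GD_\epsilon/\epsilon)^2$ in place of $\sqrt{\kappa_\epsilon}$.

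## 5 Examples

We describe what the results give for the problems considered in [24], and for general smooth convex functions.

### 5.1 Log-sum-exp

The function $\rho\log\sum_i\exp((a_i^Tx-b_i)/\rho)$ is not strongly convex and may have no minimizer. If the origin is interior to the convex hull of the $a_i$, the minimizer is unique and $\mu_\epsilon\to\lambda_{\min}(\nabla^2f(x^\star))>0$ as $\epsilon\to0$. The cost of stopping in (3) is then governed by the curvature at the optimum. Otherwise $\mu_\epsilon=0$, and Algorithm 3 halts with probability at most $\delta$. The user need not know which case holds.

### 5.2 Sparse regression and quadratic programming

For the lasso and for box-constrained quadratic programs, a duality gap already bounds the error in the objective. By itself it does not bound the distance to the solution. When the test passes, Lemma 1 places every solution within $\sqrt{2\epsilon/\hat\mu}$ of $\hat x$, subject to the same failure probability $\delta$. For the lasso, every entry of $\hat x$ that exceeds this radius in magnitude is then nonzero, with the same sign, in every solution.

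### 5.3 Smooth convex functions

Suppose only that $\{x:f(x)\le f(x^0)+\epsilon\}$ has finite but unknown diameter $D$, and put $M=LD^2/\epsilon$. With Algorithm 1 as the base method, $N_0=O(\sqrt M)$ and $\kappa_\epsilon\le M/8$. So we stop reliably after $O(\sqrt M\log(nM/\delta))$ calls. Theorem 2 with $\Delta=\epsilon$ and $\kappa=M/16$ shows that this is optimal when $M$ is large, $n\ge M$, and the bound is below $n$. Here the price of stopping multiplies Nesterov's bound by a logarithm.

## 6 Summary

We have shown that restarting on tilted copies of the objective gives a reliable lower bound on the local strong convexity parameter, and with it a stopping rule for any first-order method. In high dimension the added cost is of order $\sqrt\kappa\log(n/\delta)$, and no method can do better, even on quadratics. A coarse estimate of $\mu$ is enough for this purpose, whereas an estimate within a constant factor requires exponentially many calls in the dimension.

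One gap remains. The upper bound in Theorem 3 multiplies $\sqrt\kappa$ by $e^{Cn/\alpha}$, while our lower bounds give only the larger of two such terms. For budgets just above the threshold $\sqrt\kappa\log n$, the best factor is therefore determined only up to a logarithm.
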